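# A short proof of the empirical likelihood boundary limit for ordered bivariate means

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a random sample from a bivariate distribution whose mean satisfies $\mu_1\le\mu_2$. Garg (2026) showed that, when the true mean lies on the boundary $\mu_1=\mu_2$, the constrained empirical likelihood ratio at that mean converges to $\tfrac12\chi_1^2+\tfrac12\chi_2^2$. We derive this limit from one elementary inequality, which traps the empirical likelihood of a whole set of means between two explicit products. The proof needs no multiplier equation, convex-hull argument, uniform expansion or localization of a maximizer, and it quotes no result from empirical likelihood theory. Finite second moments suffice. The interior, composite-null and local-to-boundary limits follow from the same inequality.

**Keywords:** chi-bar-square; empirical likelihood; Euclidean likelihood; ordered means; weak duality.

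## 1 Introduction

A known ordering of two means restricts the parameter to a half-plane, and this changes the calibration of likelihood ratios along its edge. In parametric models, boundary limits are described by Gaussian projections onto cones and lead to mixtures of chi-square laws; see Chernoff [2], Self and Liang [14] and Silvapulle and Sen [15]. Empirical likelihood (EL), introduced by Owen [9, 10], behaves in the same way. El Barmi [4] obtained chi-bar-square limits for EL under inequality constraints, and Canay [1] studied EL for moment inequalities.

Let $L_n(\mu)$ be the empirical likelihood of a bivariate mean, and put

$$
\Theta=\{\mu\in\mathbb R^2:\mu_1\le\mu_2\},\qquad
\ell_{\Theta,n}(\mu_0)=-2\log\frac{L_n(\mu_0)}{\sup_{\mu\in\Theta}L_n(\mu)}.
$$

The main theorem of Garg [5, Theorem 2.6] states that, at a true mean $\mu_0=(m,m)^\top$,

$$
\ell_{\Theta,n}(\mu_0)\xrightarrow{d}\tfrac12\chi_1^2+\tfrac12\chi_2^2 .
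$$

That proof assumes third moments. It expands the Lagrange multiplier uniformly on root-$n$ neighborhoods, localizes the constrained maximizer, and then compares two minimization problems.

Other routes are available. The profile identity in [5, Section 2.1] can be combined with Owen's pointwise expansions in dimensions one and two. This deduction is brief, but the work then lies in Owen's expansion, whose proof requires a convex-hull lemma and the existence, bounding and linearization of the multiplier. Peng and Schick [13, Lemma 5.2] carry out those steps as finite-sample inequalities for a single candidate mean. Duchi, Glynn and Namkoong [3] and Namkoong [8] work directly with the weights and need only second moments. The latter paper, which is closest to our approach, treats general divergences and directionally differentiable functionals. It first shows that small displacements of the mean have quadratic cost, starting from least-squares weights, and then approximates the null set locally.

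Our argument pairs two familiar devices. The lower bound on the likelihood uses the linear weights of Euclidean likelihood (Owen [11]; see also [8]). The upper bound is weak duality for EL (Mykland [7], Owen [12]), evaluated at a linearized multiplier of the kind used by Hjort, McKeague and Van Keilegom [6]. We claim neither device as new. Our observation is that one explicit vector serves in both bounds, for a half-plane as well as for a point, and that the two bounds then agree to second order.

The note makes two contributions. First, it proves the boundary theorem from this pair of bounds, the law of large numbers and the central limit theorem. The complete argument consists of Lemmas 2.1 and 2.2 and the proof of Theorem 2.4. Second, it obtains the other three limit theorems of [5] in a few further lines each, all under second moments. The limit laws themselves are not new.

Section 2 gives the bounds and the limit theorems, and Section 3 discusses the method. Appendix A proves the local-to-boundary result.

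## 2 Empirical likelihood under the order restriction

For observations $X_1,\dots,X_n\in\mathbb R^2$ with average $\bar X$, write

$$
S=\frac1n\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top,\qquad a=(-1,1)^\top,\qquad Z_i=a^\top X_i .
$$

The differences $Z_i$ have average $\bar Z=a^\top\bar X$ and sample variance $s^2=a^\top Sa$. The parameter space is $\Theta=\{\mu:a^\top\mu\ge0\}$, with boundary $H=\{\mu:a^\top\mu=0\}$. We use $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and $x_\pm^2$ means $(x_\pm)^2$.

For $A\subset\mathbb R^2$, define

$$
L_n(A)=\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_iX_i\in A\Big\},
\qquad \ell_n(A)=-2\log L_n(A),
$$

with $\sup\emptyset=0$. We omit braces when $A$ is a single point. Then $L_n(A)=\sup_{\mu\in A}L_n(\mu)$, so

$$
\ell_{\Theta,n}(\mu_0)=\ell_n(\mu_0)-\ell_n(\Theta).
$$

As in [5], this statistic is set to zero if $L_n(\Theta)=0$. Every expansion below includes the assertion that its terms are defined and finite with probability tending to one, so this convention does not affect the limits.

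### 2.1 Finite-sample product bounds

Say that a vector $\lambda\in\mathbb R^2$ *supports* $A$ if the point $\nu=\bar X-S\lambda$ satisfies

$$
\nu\in A\qquad\text{and}\qquad\lambda^\top\mu\le\lambda^\top\nu\quad\text{for all }\mu\in A. \tag{1}
$$

The following deterministic lemma shows that such a vector determines $\ell_n(A)$ up to an explicit relative error.

**Lemma 2.1 (Product bounds).** *Let $\lambda$ support $A$, and put*

$$
t_i=\lambda^\top(X_i-\bar X),\qquad q=\sum_i t_i^2=n\lambda^\top S\lambda,\qquad\delta=\max_i|t_i| .
$$

*If $\delta<1$, then*

$$
\prod_i(1-t_i)\ \le\ L_n(A)\ \le\ \frac{e^{-q}}{\prod_i(1+t_i)}, \tag{2}
$$

*and consequently*

$$
|\ell_n(A)-q|\le\frac{q\,\delta}{1-\delta}. \tag{3}
$$

*Proof.* Since $\sum_it_i=0$, the numbers $(1-t_i)/n$ are positive and sum to one. Their weighted mean is

$$
\bar X-\frac1n\sum_it_i(X_i-\bar X)=\bar X-S\lambda=\nu\in A .
$$

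This gives the left inequality in (2).

Now let $p$ be any probability weights with mean $\mu\in A$. By (1),

$$
n\sum_ip_it_i=n\lambda^\top(\mu-\bar X)\le n\lambda^\top(\nu-\bar X)=-q .
$$

Applying $x\le e^{x-1}$ to each of the nonnegative numbers $np_i(1+t_i)$ yields

$$
\prod_inp_i(1+t_i)\le\exp\Big(n\sum_ip_it_i\Big)\le e^{-q}.
$$

This gives the right inequality in (2).

For $|u|\le\delta$, the logarithmic series gives $\log(1+u)\ge u-u^2/\{2(1-\delta)\}$. Summing over $u=\pm t_i$ shows that $2\log\prod_i(1\pm t_i)\ge-q/(1-\delta)$ for either sign. Hence (2) implies

$$
2q-\frac{q}{1-\delta}\le\ell_n(A)\le\frac q{1-\delta},
$$

which is (3). ∎

### 2.2 Quadratic expansions at the true mean

Our assumptions are as follows.

- **(B1)** The $X_i$ are i.i.d. with mean $\mu_0\in\Theta$.
- **(B2)** The covariance matrix $\Sigma=\operatorname{Var}(X_i)$ is finite and positive definite.

Put $\Delta_n=\sqrt n(\bar X-\mu_0)$ and $\sigma^2=a^\top\Sigma a$. Then

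$$
\Delta_n\xrightarrow{d}G\sim N_2(0,\Sigma),\qquad S\xrightarrow{\mathbb P}\Sigma,\qquad\max_i\|X_i-\bar X\|=o_p(\sqrt n). \tag{4}
$$

The first two statements are the central limit theorem and the law of large numbers. For the third, let $R_i=\|X_i-\mu_0\|$. Then $\max_i\|X_i-\bar X\|\le2\max_iR_i$, and for each $\epsilon>0$,

$$
\mathbb P\big(\max_iR_i>\epsilon\sqrt n\big)\le n\,\mathbb P(R_1>\epsilon\sqrt n)\le\epsilon^{-2}\,\mathbb E\big[R_1^2\mathbf 1\{R_1>\epsilon\sqrt n\}\big]\to0 .
$$

To expand the numerator and denominator of the ratio, it now suffices to write down a supporting vector for each.

**Lemma 2.2 (Quadratic expansions).** *Under (B1)–(B2),*

$$
\ell_n(\mu_0)=\Delta_n^\top S^{-1}\Delta_n+o_p(1),\qquad
\ell_n(\Theta)=\frac{n\bar Z_-^2}{s^2}+o_p(1).
$$

*Proof.* By (4), $S$ is invertible with probability tending to one. On that event, put

$$
\lambda_0=S^{-1}(\bar X-\mu_0),\qquad\lambda_\Theta=-\frac{\bar Z_-}{s^2}\,a .
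$$

For $\lambda_0$ we have $\nu=\mu_0$, so $\lambda_0$ supports $\{\mu_0\}$. For $\lambda_\Theta$ we have $a^\top\nu=\bar Z+\bar Z_-=\bar Z_+$. Thus $\nu\in\Theta$ and $\lambda_\Theta^\top\nu=0$, while $\lambda_\Theta^\top\mu\le0$ for all $\mu\in\Theta$. So $\lambda_\Theta$ supports $\Theta$. The corresponding values of $q$ are $\Delta_n^\top S^{-1}\Delta_n$ and $n\bar Z_-^2/s^2$.

Since $a^\top\mu_0\ge0$, we have $\sqrt n\,\bar Z_-\le|a^\top\Delta_n|$. By (4), both vectors are therefore $O_p(n^{-1/2})$, and in both cases

$$
q=O_p(1),\qquad\delta\le\|\lambda\|\max_i\|X_i-\bar X\|=o_p(1).
$$

The result follows from (3). ∎

### 2.3 Fixed interior point

Away from the boundary the second expansion vanishes, and we recover [5, Theorem 2.2]. This subsection is not needed for the boundary theorem.

**Theorem 2.3 (Fixed interior point).** *Under (B1)–(B2), if $a^\top\mu_0>0$, then $\ell_{\Theta,n}(\mu_0)\xrightarrow{d}\chi_2^2$.*

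*Proof.* Here $\mathbb P(\bar Z_-=0)\to1$. By Lemma 2.2 and (4), the limit is $G^\top\Sigma^{-1}G\sim\chi^2_2$. ∎

### 2.4 Fixed boundary point

On the boundary both expansions contribute. The next statement is [5, Theorem 2.6] without its third-moment and convex-hull assumptions.

**Theorem 2.4 (Fixed boundary point).** *Under (B1)–(B2), if $\mu_0\in H$, then for every $x\ge0$,*

$$
\mathbb P\{\ell_{\Theta,n}(\mu_0)\le x\}\to\tfrac12\mathbb P(\chi_1^2\le x)+\tfrac12\mathbb P(\chi_2^2\le x).
$$

*Proof.* Since $\sqrt n\,\bar Z=a^\top\Delta_n$, Lemma 2.2, (4) and the continuous mapping theorem give

$$
\ell_{\Theta,n}(\mu_0)\xrightarrow{d}G^\top\Sigma^{-1}G-(a^\top G/\sigma)_-^2 .
$$

The remaining Gaussian calculation is the standard one, used also in [5]. Let $(U,V)$ be the coordinates of $\Sigma^{-1/2}G$ in an orthonormal basis whose first vector is $\Sigma^{1/2}a/\sigma$. Then $U$ and $V$ are independent standard normal variables, with

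$$
U=a^\top G/\sigma,\qquad U^2+V^2=G^\top\Sigma^{-1}G. \tag{5}
$$

The limit is therefore $U_+^2+V^2$. It equals $U^2+V^2$ when $U>0$ and $V^2$ when $U<0$. Each sign has probability $1/2$, and the sign is independent of $(U^2,V^2)$. The limit thus has the stated continuous distribution function. ∎

### 2.5 Composite equality null versus ordered alternative

The test of $H$ against $\Theta$ uses $T_n=\ell_n(H)-\ell_n(\Theta)$, set to zero if $L_n(H)=0$. A third supporting vector gives the limit due to El Barmi [4], stated as Theorem 2.7 in [5].

**Theorem 2.5 (Equality test).** *If the $X_i$ are i.i.d., $\mathbb EZ_i=0$ and $0<\operatorname{Var}(Z_i)<\infty$, then $T_n\xrightarrow{d}\tfrac12\chi_0^2+\tfrac12\chi_1^2$, where $\chi^2_0$ is the unit mass at zero.*

*Proof.* Work on the event $s>0$, whose probability tends to one. As before, $\lambda_\Theta$ supports $\Theta$. The vector $\lambda_H=(\bar Z/s^2)a$ supports $H$, because it gives $a^\top\nu=0$ and is orthogonal to $H$. For both vectors, the scalar version of (4) yields

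$$
q\le\frac{n\bar Z^2}{s^2}=O_p(1),\qquad\delta\le\frac{|\bar Z|}{s^2}\max_i|Z_i-\bar Z|=o_p(1).
$$

By (3),

$$
T_n=\frac{n(\bar Z^2-\bar Z_-^2)}{s^2}+o_p(1)=\frac{n\bar Z_+^2}{s^2}+o_p(1)\xrightarrow{d}U_+^2 ,
$$

where $U$ is standard normal. This is the stated law. ∎

### 2.6 Local sequences approaching the boundary

The same expansions remain valid when the mean varies with $n$. This gives [5, Proposition 2.8], again without third moments or a convex-hull condition. The proof is in Appendix A.

**Proposition 2.6 (Local-to-boundary law).** *Let $X_{ni}=\mu_n+\varepsilon_{ni}$, $i=1,\dots,n$. Suppose the errors in each row are i.i.d. from a fixed law with mean zero and finite positive-definite covariance $\Sigma$. If $\mu_n\in\Theta$ and $\eta_n=\sqrt n\,a^\top\mu_n/\sigma\to\eta\in[0,\infty)$, then*

$$
\ell_{\Theta,n}(\mu_n)\xrightarrow{d}U^2+V^2-(U+\eta)_-^2 ,
$$

*where $U$ and $V$ are independent standard normal variables.*

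## 3 Discussion

Each half of (2) removes part of the usual argument. The left inequality exhibits positive feasible weights, so feasibility needs no separate study. The right inequality holds for all weights with mean in $A$, however far that mean is from $\mu_0$, so no maximizer has to be located. Neither inequality requires $\lambda$ to solve the multiplier equation, so that equation never appears.

Lemma 2.1 and its proof hold unchanged in $\mathbb R^k$. If $S$ is invertible, every nonempty closed convex set $A$ has a supporting vector. Indeed, let $\nu$ minimize $(\bar X-\mu)^\top S^{-1}(\bar X-\mu)$ over $\mu\in A$, and take $\lambda=S^{-1}(\bar X-\nu)$. Then (1) is the first-order condition for this minimum, and $q$ is $n$ times the squared Mahalanobis distance from $\bar X$ to $A$.

Condition (1) does place $A$ on one side of a hyperplane through $\nu$. The method therefore does not directly cover the nonconvex null sets treated in [8] or the general estimating equations of [4].

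## Appendix A

### A.1 Proof of Proposition 2.6

Compute all sample quantities from the $n$th row, and put $\Delta_n=\sqrt n(\bar X-\mu_n)$. The quantities $\Delta_n$, $S$ and $X_{ni}-\bar X$ depend only on the errors, so (4) holds. The proof of Lemma 2.2 used only (4) and the fact that the mean lies in $\Theta$, so it applies with $\mu_n$ in place of $\mu_0$. Since $\sqrt n\,\bar Z=a^\top\Delta_n+\sigma\eta_n$, we obtain

$$
\ell_{\Theta,n}(\mu_n)=\Delta_n^\top S^{-1}\Delta_n-\frac{(a^\top\Delta_n+\sigma\eta_n)_-^2}{s^2}+o_p(1).
$$

By (4), (5) and the continuous mapping theorem, the right side converges in distribution to $U^2+V^2-(U+\eta)_-^2$. ∎
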